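# THE COST OF FORGETTING IN PRIVATE FEDERATED LEARNING: WORK, BATCH SIZE AND SECRET MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In secure federated averaging, a client samples a few records, uploads a noisy model and carries no secret into the next round. We determine what this forgetting costs. Our lower bounds hold for quadratic losses and allow arbitrary local computation, messages and interaction. They require the whole transcript to be $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$ and $\delta$ polynomially small.

Suppose that each client has $n_0$ records, the dimension is $d$, and the goal is the best known private accuracy up to logarithms. Stateless clients that read $m$ records per upload need $\tilde\Omega(n_0^2\epsilon^2/m^2)$ uploads on average. Clients that read one record at a time and keep $S$ secret bits need $\tilde\Omega(\min\{n_0^2\epsilon^2,n_0d\}/S)$ reads on average, provided $n_0$ and $d$ are at least polylogarithmic and $S$ is at least logarithmic. For well-conditioned losses, the first bound is tight when $m\le\min\{d,n_0\epsilon\}$ and the second when $S\le\min\{d,n_0^2\epsilon^2/d\}$, up to logarithms.

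**Index Terms**— Federated learning, Differential privacy, Privacy amplification, Time-space trade-off, Lower bounds

## 1. INTRODUCTION

Federated learning (FL) [2] trains a model on data that stay with the clients. Since uploads can still reveal records, Li, Chang and Chi [1] combined federated averaging (FedAvg) with differential privacy (DP). In their secure FedAvg, a client starts from the broadcast model, makes $Q$ gradient steps on random mini-batches of size $b$, and uploads the result with Gaussian noise. Amplification by subsampling is used to reduce the noise. Their main question is how $b$, $Q$ and the number of selected clients affect the effort needed for a given accuracy.

One feature of this design is easy to overlook: nothing secret survives from one upload to the next. The same holds for private stochastic gradient descent (SGD) [3, 4], whose analyses need quadratically many gradients to reach optimal accuracy with small batches. The faster methods of [7, 8] keep a model-sized secret, either an unpublished iterate or a buffer of correlated noise. This leaves two questions. Could a better local solver, noise distribution or privacy accountant remove the quadratic cost without any secret? If not, how large must the secret be?

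Several works bear on these questions. The works [5, 6] found the accuracy attainable with an untrusted server. The work [9] separated correlated from independent noise within a family of Gaussian gradient methods. The closest lower bounds are those of Menart and Nikolov [10]. For non-smooth losses and an oracle that privatizes mini-batches of gradients, they obtain a bound that grows with the ratio of dimension to batch size, but never exceeds the dimension. For smooth losses, their bound is at most linear in the data size. The work [11] showed that a one-pass algorithm whose state is repeatedly exposed reduces to a locally private one, which does not cover secret sampling or rereading. The work [12] bounded the number of messages of unbiased shuffle protocols. The works [13, 14] proved memory lower bounds for other private tasks, counting all memory, whether secret or not.

In this paper, we charge only for memory that must remain secret. Let $n$ be the total number of records and $\alpha^2$ the normalized excess loss. For $\epsilon\le1$ and polynomially small $\delta$, we prove the following.

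- In every stateless protocol, the squared batch sizes sum to $\tilde\Omega(d/\alpha^2)$ (Theorem 1).
- If records are read one at a time with $S$ secret bits, the number of reads $W$ satisfies $W(S+\log 2n)+n\epsilon^2=\Omega(d\min\{\alpha^{-2},n\})$. This extends to mini-batches from a fixed partition (Theorem 2).
- One algorithm matches both bounds up to logarithms, in the ranges given in the abstract (Theorem 3 and Corollary 1).

The main difficulty is that records are read many times, in overlapping and hidden batches. A batch is then not a fresh sample, and the clients' data do not split into independent parties. We handle this in Theorem 1 with a martingale that is conditioned on the dataset and a second-moment bound that exchanges two records at a time. For protocols that use both secret memory and overlapping batches, we prove only a weaker bound.

## 2. PRIVATE PROTOCOLS WITH LIMITED SECRET MEMORY

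### 2.1. Federated Protocols

There are a parameter server (PS) and $N$ clients with $n_0$ records each. Let $n=Nn_0$, and let $D=(x_1,\dots,x_n)$ be the combined dataset. The task is

$$\min_{w\in\mathcal C}\Big\{F(w)\triangleq\frac1n\sum_{i=1}^n\ell(w;x_i)\Big\},\tag{1}$$

where $\mathcal C\subseteq\mathbb R^d$ is closed and convex.

A *protocol* has $U$ steps and a public transcript $\Pi$, which begins with the coins of the PS. Each client has a secret state of $S$ bits, whose initial value is independent of the data. In step $t$, the transcript so far determines an active client. Using the transcript, its state and fresh private coins, this client:

1. reads a set $B_t$ of its records, possibly choosing them adaptively;
2. appends an arbitrary message $y_t$, which may be empty, to the transcript;
3. overwrites its state and forgets everything else.

The output $\hat w\in\mathcal C$ is a function of $\Pi$. The sets $B_t$ need not be published. Computation and memory within a step are unlimited, as is public storage. The *work* is $W=\sum_t|B_t|$, and the protocol is *stateless* if $S=0$.

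Secure FedAvg is stateless. One step is a client's entire round of $Q$ local updates, so $|B_t|\le Qb$.

We will use the following *locality* property. Given the transcript and the old state, the probability of reading exactly $B$ and producing a given message and new state depends only on the records in $B$. Indeed, with the coins fixed, changing an unread record does not change the run.

### 2.2. Differential Privacy

**Definition 1** [15]. *A protocol is $(\epsilon,\delta)$-DP if, for all datasets $D,D'$ that differ in one record and all events $E$,*

$$\Pr_D[\Pi\in E]\le e^\epsilon\Pr_{D'}[\Pi\in E]+\delta.\tag{2}$$

The guarantee in [1] is stated per upload, whereas (2) concerns the whole run. We do not assume that (2) follows from a composition theorem. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

Our algorithm uses three standard facts.

- **Gaussian mechanism** [15]. For $\epsilon_0<1$, adding noise of variance $2s^2\log(1.25/\delta_0)/\epsilon_0^2$ to each coordinate of a query of $\ell_2$-sensitivity $s$ is $(\epsilon_0,\delta_0)$-DP.
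- **Amplification** [16]. Running such a mechanism on a secret uniform subset of $h$ out of $n_0$ records is $(2h\epsilon_0/n_0,\delta_0)$-DP.
- **Composition** [15]. An adaptive sequence of $M$ mechanisms, each $\big(\epsilon/\sqrt{8M\log(2/\delta)},\,\delta/(2M)\big)$-DP, is $(\epsilon,\delta)$-DP.

### 2.3. Blockwise Secure SGD

A client with little secret memory can accumulate only part of a gradient. To give all parts small sensitivity, we use Kashin's representation [17]. There are an absolute constant $C_0$ and a $d\times2d$ matrix $\Phi$ of operator norm at most one such that every $g\in\mathbb R^d$ equals $\Phi a(g)$ for some $a(g)$ with $\|a(g)\|_\infty\le C_0\|g\|/\sqrt d$. This representation was combined with subsampling in [18] to save communication.

Let $G$ bound the gradient norms, and put $\beta=C_0G/\sqrt d$. Let $L$ be the smoothness constant and $\kappa$ the condition number. Split the $2d$ coefficients into $J\le2d$ blocks of size at most $\lceil2d/J\rceil$.

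**Algorithm 1** Blockwise Secure SGD

1. **Input:** $w_0\in\mathcal C$ and parameters $R,J,P,h,\sigma$.
2. **For** $\tau=0,\dots,R-1$:
   - **Client side.** For each block, every client performs the following *job* $P$ times.
     - Draw a secret uniform subset of $h$ local records.
     - For each drawn record $x$, compute this block of $a(\nabla\ell(w_\tau;x))$. Round each entry without bias to an adjacent multiple of $\beta/n_0$, and add the result to an accumulator.
     - Upload the accumulator plus $\mathcal N(0,\sigma^2I)$, then erase it.
   - **Server side.** Divide the uploads by $h$ and average them over clients and repetitions. Concatenate the blocks and apply $\Phi$ to get $\hat g_\tau$. Set $w_{\tau+1}=\mathrm{Proj}_{\mathcal C}(w_\tau-\hat g_\tau/(2L))$.
3. **Output** the average of $w_1,\dots,w_R$ with weights proportional to $(1-1/(2\kappa))^{-\tau}$.

With $J=1$ and one step per job, this is a stateless noisy mini-batch SGD. With larger $J$, a job can be spread over $h$ steps while only a short accumulator stays secret.

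## 3. COMPLEXITY ANALYSIS

### 3.1. Assumptions

**Assumption 1** *Each $\ell(\cdot;x)$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 2** *$\|\nabla\ell(w;x)\|\le G$ for all $w\in\mathcal C$ and all $x$.*

A protocol is *$\alpha$-accurate* if, on every dataset,

$$\mathbb E F(\hat w)-\min_{\mathcal C}F\le\frac{\alpha^2G^2}{8\mu}.\tag{3}$$

We always take $\alpha\le1/4$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

Both lower bounds use a single *quadratic instance*:

$$x\in\{-1,1\}^d,\qquad \ell(w;x)=\tfrac\mu2\|w-\rho x\|^2,\qquad \mathcal C=[-\rho,\rho]^d,\qquad \rho=\frac{G}{2\mu\sqrt d}.$$

It satisfies both assumptions. Put $Y=\hat w/\rho\in[-1,1]^d$ and $\bar x=\frac1n\sum_ix_i$. Then (3) says that

$$\mathbb E\|Y-\bar x\|^2\le\alpha^2d.\tag{4}$$

This instance has finitely many datasets. Hence the message laws at each step have a common dominating measure, and we work with their densities.

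For $\theta\in[-1,1]^d$, let $\pi_\theta$ be the product distribution on $\{-1,1\}^d$ with mean $\theta$. The next statement is the fingerprinting lemma [19, 20].

**Lemma 1** *If (4) holds, there is a $\theta$ such that, on the random dataset $X\sim\pi_\theta^n$,*

$$\sum_{i=1}^n\mathbb E\langle Y,x_i-\theta\rangle\ge d/3.\tag{5}$$

*Proof:* Differentiating the likelihood shows that the left side equals $\sum_{j}(1-\theta_j^2)\,\partial_{\theta_j}\mathbb E_\theta Y_j$. Average over uniform $\theta\in[-1,1]^d$ and integrate by parts. The result is $2\mathbb E\langle Y,\theta\rangle$. By (4) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle Y,\theta\rangle\ge\mathbb E\langle\bar x,\theta\rangle-\alpha\sqrt d\sqrt{d/3}=\frac d3-\frac{\alpha d}{\sqrt3}\ge\frac d6 .$$

Some $\theta$ is at least as good as the average. ■

We fix this $\theta$ in both lower bounds. We also need an information bound of a standard kind.

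**Lemma 2** *For an $(\epsilon,\delta)$-DP protocol and $X\sim\pi_\theta^n$, we have $I(x_i;\Pi\mid x_{-i})\le3\epsilon^2+(d+2)\delta$.*

*Proof:* Fix $x_{-i}$. Let $P_x$ be the law of $\Pi$ when $x_i=x$, let $\bar P=\sum_x\pi_\theta(x)P_x$, and let $f=dP_x/d\bar P\le1/\pi_\theta(x)$. By (2), both $(f-e^\epsilon)_+$ and $(e^{-\epsilon}-f)_+$ have $\bar P$-mean at most $\delta$.

The convex function $\phi(u)=u\log u-u+1$ satisfies $\phi(u)\le(u-1)^2$ and $\phi'(u)=\log u$. Therefore

$$\phi(f)\le3\epsilon^2+2(e^{-\epsilon}-f)_++(f-e^\epsilon)_+\log(1/\pi_\theta(x)).$$

It follows that $\mathrm{KL}(P_x\|\bar P)\le3\epsilon^2+2\delta+\delta\log(1/\pi_\theta(x))$. Average over $x$, whose entropy is at most $d$. ■

### 3.2. Lower Bound for Stateless Clients

**Theorem 1** *Suppose that a stateless protocol with $U$ steps is $\alpha$-accurate on the quadratic instance and $(\epsilon,\delta)$-DP, where $\epsilon\le1$ and $\delta\le1/(5000n^3U)$. Then on some dataset*

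$$\mathbb E\sum_{t=1}^U|B_t|^2\ \ge\ \frac{c\,d}{\alpha^2\log(2nU)}.\tag{6}$$

*In particular, if every step reads at most $m$ records, then $Um^2\log(2nU)\ge cd/\alpha^2$.*

*Proof:* We bound the left side of (5) from above.

Draw $X,X'$ independently from $\pi_\theta^n$. Let $X^i$ be $X$ with record $i$ replaced by $x_i'$, and let $X^{ij}$ be $X$ with records $i$ and $j$ so replaced. Each of these datasets has the same law as $X$. Put $z_i=x_i'-\theta$.

For a dataset $D$, let $p_t(D)$ be the density of the transcript through step $t$. Let $A_t(D)$ be the conditional density of $y_t$, so that $p_t=p_{t-1}A_t$. We suppress the transcript argument, and $\int$ denotes integration over it.

Write $A_t=\sum_BA_{t,B}$, where $A_{t,B}$ is the part on which $B_t=B$. By locality, $A_{t,B}(D)$ depends only on the records in $B$. Define

$$A_t^i=\sum_{B\ni i}A_{t,B},\qquad p_t^i=p_{t-1}A_t^i,\qquad p_t^{ij}=p_{t-1}\sum_{B\ni i,j}A_{t,B}.$$

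Let $m_t^2=\mathbb E|B_t|^2$ in a run on $X$. The ratio $\sum_ip_t^i(X)/p_t(X)$ is a conditional mean of $|B_t|$. Hence

$$\mathbb E\int\frac{\big(\sum_ip_t^i(X)\big)^2}{p_t(X)}\le m_t^2,\qquad \sum_i\mathbb E\int p_t^i(X)\le m_t^2,\qquad\sum_{i\ne j}\mathbb E\int p_t^{ij}(X)\le m_t^2.\tag{7}$$

*Step 1: Charging each record to the steps that read it.* Let $V_t$ be the expected value of $Y$ when the protocol is continued on $X$ from a given transcript through step $t$. Since the protocol is stateless, $V_t$ is defined for every such transcript, including those generated by other datasets. It does not depend on $X'$.

Put $v_t=V_t-V_{t-1}$. Then $Y=V_0+\sum_tv_t$, and integrating $v_tA_t(X)$ over $y_t$ gives zero. In a run on $X$, the $v_t$ are martingale differences. Since $V_0$ is the conditional mean of $Y$ given $X$ and the public coins, (4) gives

$$\sum_t\mathbb E\int\|v_t\|^2p_t(X)=\mathbb E\|Y-V_0\|^2\le\alpha^2d.\tag{8}$$

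The $i$th term of (5) equals $\mathbb E\int\langle Y,z_i\rangle p_U(X^i)$. The contribution of $V_0$ vanishes, because $z_i$ is centered and independent of it. From the contribution of $v_t$ we may subtract $\int\langle v_t,z_i\rangle p_{t-1}(X^i)A_t(X)=0$. By locality,

$$A_t(X^i)-A_t(X)=A_t^i(X^i)-A_t^i(X).$$

Thus

$$\frac d3\le\sum_t\sum_i\mathbb E\int\langle v_t,z_i\rangle\,(u_{t,i}-u'_{t,i}),\tag{9}$$

where $u_{t,i}=p_t^i(X^i)$ and $u'_{t,i}=p_{t-1}(X^i)A_t^i(X)$.

*Step 2: Removing a negligible set.* Put $\lambda=2e^2$ and $\gamma=\log(600n^2U)$. Let $\mathcal G_t$ be the set of triples $(X,X',\text{transcript through }t)$ that satisfy both conditions below.

- (a) $|\langle v_t,z_i\rangle|\le\sqrt{2\gamma}\,\|v_t\|$ for every $i$.
- (b) $\lambda^{-1}p_s(X)\le p_s(D)\le\lambda p_s(X)$ for $s\in\{t-1,t\}$ and every $D$ of the form $X^i$ or $X^{ij}$.

Consider first a run on $X$. There $z_i$ is independent of $v_t$, so by Hoeffding's inequality (a) fails with probability at most $2ne^{-\gamma}$.

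For (b), applying (2) twice compares $X$ with $D$, with factor $e^2$ and additive term $4\delta$. The event $E=\{p_s(X)>\lambda p_s(D)\}$ therefore satisfies $\Pr_X[E]\le\Pr_X[E]/2+4\delta$, so $\Pr_X[E]\le8\delta$. Likewise, $\{p_s(D)>\lambda p_s(X)\}$ has probability at most $8\delta$ under $D$, and hence at most $\delta$ under $X$. There are at most $2n^2$ pairs $(s,D)$. In total, $\mathcal G_t$ fails with probability at most $2ne^{-\gamma}+18n^2\delta$.

Next, $u_{t,i}\le p_t(X^i)$ and $u'_{t,i}\le p_{t-1}(X^i)A_t(X)$. By (2) and post-processing, each of these two upper bounds gives the complement of $\mathcal G_t$ mass at most

$$e\,(2ne^{-\gamma}+18n^2\delta)+\delta.$$

Since $|\langle v_t,z_i\rangle|\le4d$, the complements contribute at most

$$d\,(44n^2Ue^{-\gamma}+400n^3U\delta)\le d/6$$

to (9). Using (a) on the remainder, we obtain

$$\frac d6\le\sqrt{2\gamma}\sum_t\mathbb E\int_{\mathcal G_t}\|v_t\|\sum_i(u_{t,i}+u'_{t,i}).\tag{10}$$

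*Step 3: A second-moment bound.* We claim that

$$\mathbb E\int_{\mathcal G_t}\frac{\big(\sum_i(u_{t,i}+u'_{t,i})\big)^2}{p_t(X)}\le Cm_t^2,\tag{11}$$

where $0/0=0$. Fix $t$ and drop it from $u$ and $u'$. On $\mathcal G_t$ we have $u_i'\le\lambda p_t^i(X)$, so (7) handles $\sum_iu_i'$.

The terms $u_i$ belong to different datasets, so their sum need not be bounded pointwise by a batch size times $p_t(X)$. We expand its square. On $\mathcal G_t$ we have $u_i\le\lambda p_t(X)$. The diagonal terms therefore contribute at most $\lambda\sum_i\mathbb E\int p_t^i(X^i)\le\lambda m_t^2$.

For $i\ne j$, split $u_i$ according to whether $j$ is also read:

$$u_i=f_{ij}+p_t^{ij}(X^i),\qquad f_{ij}=p_{t-1}(X^i)\sum_{B\ni i,\ B\not\ni j}A_{t,B}(X^i).$$

If $j\notin B$, locality gives $A_{t,B}(X^i)=A_{t,B}(X^{ij})$. With (b), this yields $f_{ij}\le\lambda^2p_t^i(X^{ij})$. Symmetrically, $f_{ji}\le\lambda^2p_t^j(X^{ij})$. Both bounds now refer to the same dataset. Since

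$$u_iu_j\le f_{ij}f_{ji}+p_t^{ij}(X^i)\,u_j+p_t^{ij}(X^j)\,u_i,$$

we have on $\mathcal G_t$

$$\frac{u_iu_j}{p_t(X)}\le\lambda^5\,\frac{p_t^i(X^{ij})\,p_t^j(X^{ij})}{p_t(X^{ij})}+\lambda\,p_t^{ij}(X^i)+\lambda\,p_t^{ij}(X^j).$$

Each term on the right is nonnegative and involves a single dataset with the law of $X$. We may therefore drop the restriction to $\mathcal G_t$ and replace that dataset by $X$ inside the expectation. Summing over $i\ne j$ and using (7) gives at most $(\lambda^5+2\lambda)m_t^2$. This proves (11).

*Step 4: Conclusion.* Apply the Cauchy–Schwarz inequality to (10), using (8) and (11):

$$\frac d6\le C\sqrt\gamma\;\alpha\sqrt d\,\Big(\sum_tm_t^2\Big)^{1/2}.$$

So (6) holds on average over $X$, and hence on some dataset. ■

### 3.3. Lower Bound with Secret Memory

Now let each client's data be divided in advance into mini-batches of size $b$, as in [1]. Each step reads $Q$ of them, so $W=UQb$. The case $b=Q=1$ is unrestricted random access to single records.

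For $Q=1$, the choice of mini-batch may depend on the data in any way, and we put $\Delta=0$. For $Q>1$, we assume that the whole sequence of choices is independent of the data and that no mini-batch is read more than $r$ times. We then put $\Delta=r(Q-1)$. In both cases the choices may be secret.

**Theorem 2** *Suppose that such a protocol keeps $S$ secret bits per client, is $\alpha$-accurate on the quadratic instance, and is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le1/(3nd)$. Then*

$$(1+\Delta)\Big[W\big(S+Q\log(2n)\big)+nb\epsilon^2\Big]\ \ge\ c\,d\min\{\alpha^{-2},n\}.\tag{12}$$

*Proof:* We reveal the secrets in the analysis and charge each mini-batch only for those that concern it. The factorization used below comes from communication-constrained estimation [21, 22]. Paying to locate one party's messages is also an idea in [12].

*Step 1: Factorization.* Let $X\sim\pi_\theta^n$. Write $X_g$ for mini-batch $g$, and put $\xi_g=\sum_{i\in g}(x_i-\theta)$. Let $\zeta_t$ consist of the indices of the mini-batches read in step $t$, together with the active client's old and new states. Put $\Omega=(\Pi,\zeta_1,\dots,\zeta_U)$. Let $Z_g$ be the sequence whose $t$th entry is $\zeta_t$ if step $t$ reads $g$, and is blank otherwise.

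By locality, the density of $\Omega$ given $X$ is a data-independent factor times one factor per step. The factor of step $t$ depends only on $\Pi$, $\zeta_t$ and the mini-batches read in that step. Hence the law of $X_g$ given $(\Omega,X_{-g})$ is determined by $(\Pi,Z_g,X_{-g})$. Define

$$e_g=\mathbb E[\xi_g\mid\Omega,X_{-g}]=\mathbb E[\xi_g\mid\Pi,Z_g,X_{-g}].$$

*Step 2: The size of $e_g$.* Hoeffding's lemma gives $\log\mathbb E\exp\langle u,\xi_g\rangle\le b\|u\|^2/2$. By the Donsker–Varadhan inequality, any law $\nu$ of $X_g$ then satisfies $\|\mathbb E_\nu\xi_g\|^2\le2b\,\mathrm{KL}(\nu\|\pi_\theta^b)$. Therefore

$$\mathbb E\|e_g\|^2\le2b\,I(X_g;\Pi,Z_g\mid X_{-g})\le2b\big[I(X_g;\Pi\mid X_{-g})+H(Z_g)\big].$$

The records are independent, so the chain rule gives $I(X_g;\Pi\mid X_{-g})\le\sum_{i\in g}I(x_i;\Pi\mid x_{-i})$. By Lemma 2, these terms sum over $g$ to at most $3n\epsilon^2+1$.

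Let $q_{tg}$ be the probability that step $t$ reads $g$, so that $\sum_gq_{tg}=Q$. The $t$th entry of $Z_g$ has entropy at most

$$q_{tg}\log(e/q_{tg})+q_{tg}(2S+Q\log n).$$

By concavity, $\sum_gq_{tg}\log(e/q_{tg})\le Q\log(en)$. Summing over $t$ and $g$ and using $W=UQb$, we get

$$\sum_g\mathbb E\|e_g\|^2\le C\big[nb\epsilon^2+W(S+Q\log(2n))\big].\tag{13}$$

*Step 3: Orthogonality.* For $g\ne g'$, let $\chi_{gg'}$ be the indicator that no step reads both. It is a function of $\Omega$. When it equals one, no factor involves both mini-batches. They are then independent given $\Omega$ and the remaining data, and the conditional means of $\xi_g,\xi_{g'}$ are $e_g,e_{g'}$. Thus

$$\mathbb E[\chi_{gg'}\langle e_g,e_{g'}\rangle]=\mathbb E[\chi_{gg'}\langle\xi_g,\xi_{g'}\rangle]=0.$$

The last equality holds because $\chi_{gg'}$ is constant when $Q=1$ and independent of $X$ when $Q>1$.

Each $g$ shares a step with at most $\Delta$ other mini-batches. For these pairs we use $2\langle e_g,e_{g'}\rangle\le\|e_g\|^2+\|e_{g'}\|^2$. This gives

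$$\mathbb E\Big\|\sum_ge_g\Big\|^2\le(1+\Delta)\sum_g\mathbb E\|e_g\|^2.\tag{14}$$

*Step 4: Conclusion.* Since $Y$ is a function of $\Omega$, Lemma 1 gives

$$\frac d3\le\mathbb E\Big\langle Y-\theta,\sum_g\xi_g\Big\rangle=\mathbb E\Big\langle Y-\theta,\sum_ge_g\Big\rangle.$$

By (4), $\mathbb E\|Y-\theta\|^2\le2d(\alpha^2+1/n)$. Hence $\mathbb E\|\sum_ge_g\|^2\ge d/(18(\alpha^2+1/n))$. Combining this with (13) and (14) proves (12). ■

### 3.4. Convergence Result

Put $\Lambda=\log(2nd\kappa/\delta)$, and let $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\Lambda$. For a sufficiently large absolute constant $C_1$, define

$$\alpha_\star^2=\frac{C_1\Lambda^3d}{Nn_0^2\epsilon^2}.$$

Up to logarithms, this is the accuracy obtained for (1) with an untrusted server in [5].

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\alpha_\star\le\alpha\le1/4$. Algorithm 1 can be made $(\epsilon,\delta)$-DP and $\alpha$-accurate in each of the following ways.*

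*(a) For $1\le m\le n_0$, it is stateless, reads $m$ records per step, and uses*

$$U=\tilde O\Big(\kappa N+\frac{d+m}{\alpha^2m^2}\Big).$$

*(b) For $C\log(2n)\le S\le d$, it keeps $S$ secret bits per client, reads one record per step, and uses*

$$W=\tilde O\Big(\min\Big\{\frac{\kappa nd}{S},\ \frac{d}{\alpha^2S}+\kappa Nd\Big\}\Big).$$

*Proof:* Take $R=\lceil2\kappa\log(16\kappa/\alpha^2)\rceil$. Since $\alpha\ge1/n$, we have $R=O(\kappa\Lambda)$.

*Privacy.* Each client performs $M=RJP$ jobs. Couple the roundings of unchanged records. A job's accumulator then has sensitivity at most $s=2\beta\lceil2d/J\rceil^{1/2}=O(G/\sqrt J)$. Set

$$\epsilon_0=\min\Big\{\frac12,\ \frac{\epsilon n_0}{2h\sqrt{8M\log(2/\delta)}}\Big\},\qquad\sigma^2=\frac{2s^2\log(2.5M/\delta)}{\epsilon_0^2}.$$

The three facts in Section 2.2 give (2). For the parameters chosen below, $\log(M/\delta)=O(\Lambda)$.

*Gradient error.* Given $w_\tau$, the estimate $\hat g_\tau$ is unbiased. Its variance has three sources.

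- Sampling contributes at most $2d\beta^2/(NPh)$, and nothing if $h=n_0$.
- Rounding contributes at most $2d\beta^2/(Nn_0^2)$.
- Noise contributes at most $2d\sigma^2/(NPh^2)$.

Substituting $\sigma$ and $\epsilon_0$ yields

$$\mathbb E\|\hat g_\tau-\nabla F(w_\tau)\|^2\le\frac{CG^2}{N}\Big[\frac{\mathbf 1\{h<n_0\}}{Ph}+\frac{d\Lambda}{JPh^2}+\frac{Rd\Lambda^2}{n_0^2\epsilon^2}\Big].\tag{15}$$

*Optimization.* Let $w^\star$ solve (1), let $r_\tau=\mathbb E\|w_\tau-w^\star\|^2$, and let $\Sigma^2$ be the right side of (15). We use the usual one-step estimate for projected SGD. The projection satisfies

$$\langle\hat g_\tau,w_{\tau+1}-w^\star\rangle\le L\big(\|w_\tau-w^\star\|^2-\|w_{\tau+1}-w^\star\|^2-\|w_{\tau+1}-w_\tau\|^2\big).$$

Combine this with smoothness between $w_\tau$ and $w_{\tau+1}$, and with strong convexity between $w_\tau$ and $w^\star$. Young's inequality and unbiasedness then give

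$$\mathbb EF(w_{\tau+1})-F(w^\star)\le(L-\mu/2)\,r_\tau-Lr_{\tau+1}+\frac{\Sigma^2}{2L}.$$

With the output weights, these inequalities telescope. Since $r_0\le G^2/\mu^2$, the excess loss is at most

$$\frac{\kappa G^2}{\mu}e^{-R/(2\kappa)}+\frac{\Sigma^2}{2L}.$$

So (3) holds once $\Sigma^2\le\kappa\alpha^2G^2/8$. It suffices that each term in the bracket of (15) be at most a small constant times $v\triangleq N\kappa\alpha^2$. The last term satisfies this because $\alpha\ge\alpha_\star$.

*Case (a).* Take $J=1$, $h=m$ and $P=\lceil C(m+d\Lambda)/(m^2v)\rceil$. Perform each job in one step. Then $U=NRP$, which gives the stated bound.

*Case (b).* Take $P=1$, $J=\Theta(d\log(2n)/S)$ and

$$h=\min\Big\{n_0,\ \big\lceil C\big(1/v+\sqrt{S\Lambda/v}\big)\big\rceil\Big\}.$$

If $h<n_0$, the first two terms of (15) are small enough because $d/J\le S$. If $h=n_0$, the first term vanishes and the second is at most the third.

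Generate each random subset in increasing order. The law of the next index depends only on the previous index and on the public step count. So the secret state consists of one index and $\lceil2d/J\rceil$ integers of absolute value at most $n_0^2$. These fit into $S$ bits for a suitable constant in $J$.

Finally, $W=NRJh$. The two claimed bounds follow from $h\le n_0$ and $h\le C\sqrt\Lambda\,(1/v+S)$. ■

**Corollary 1** *Let $\kappa=O(1)$, $\epsilon\le1$, $\delta\le1/(5000n^5)$ and $\alpha=\alpha_\star\le1/4$. Consider $(\epsilon,\delta)$-DP, $\alpha$-accurate protocols, in the worst case over losses satisfying Assumptions 1 and 2.*

*(i) For stateless protocols that read at most $m\le\min\{d,n_0\epsilon\}$ records per step, the optimal number of steps per client is*

$$\frac UN=\tilde\Theta\Big(\frac{n_0^2\epsilon^2}{m^2}\Big).$$

*(ii) Let $n_0,d\ge C\Lambda^3$ and $C\log(2n)\le S\le d$. For protocols that read one record per step, the work per client is*

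$$\frac WN=\tilde\Omega\Big(\frac{\min\{n_0^2\epsilon^2,\ n_0d\}}{S}\Big).$$

*This is attained up to logarithms if $S\le n_0^2\epsilon^2/d$ or $d\le n_0\epsilon^2$.*

*Proof:* We have $d\le d/\alpha_\star^2=Nn_0^2\epsilon^2/(C_1\Lambda^3)\le n^2$.

For (i), the lower bound is immediate if $U>n^2$. Otherwise the condition on $\delta$ in Theorem 1 holds, and that theorem applies. Theorem 3(a) gives the upper bound.

For (ii), apply Theorem 2 with $b=Q=1$. The assumptions on $n_0$ and $d$ make $n\epsilon^2$ at most half of the right side of (12). Theorem 3(b) gives the upper bound. ■

## 4. DISCUSSION

The statements below are under the hypotheses of the theorems that they use.

**Impact of $b$, $Q$ and $K$:** With $K$ clients per round and $T$ local iterations, secure FedAvg has $U=KT/Q$ and $m\le Qb$. If its whole run is private, Theorem 1 forces a worst-case excess loss of at least

$$c\,\frac{G^2}{\mu}\min\Big\{1,\ \frac{d}{KTQb^2\log(2nKT)}\Big\}.$$

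No change of local solver, noise distribution, aggregation rule or accountant avoids this. In the range of Corollary 1(i), a single gradient on $Qb$ freshly sampled records already achieves the optimal number of uploads, up to logarithms.

**Impact of the secret memory $S$:** Take $\epsilon=1$ and $d=n_0$. At accuracy $\alpha_\star$, stateless clients with batch size $m$ need $\tilde\Theta(n_0^2/m)$ reads each. Clients that read single records need $\tilde\Theta(n_0^2/S)$ reads each. Up to logarithms, one secret bit is therefore worth one record of batch size. For single-record clients, near-linear work is possible exactly when the secret memory is about as large as the model.

**Impact of the sampling scheme:** Take $Q=1$, $S=0$, $\alpha^2\ge1/n$ and $b\le cd/(n\alpha^2\epsilon^2)$. If mini-batches come from a fixed partition, Theorem 2 gives $W=\tilde\Omega(d/\alpha^2)$, with no gain from $b$. With fresh subsets of size $b\le d$, Theorem 3(a) gives $W=\tilde O(\kappa Nb+d/(\alpha^2b))$. Cluster sampling is known to amplify privacy poorly for some mechanisms [23]. Theorem 2 shows that, in this range, no mechanism can recover the loss.

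**What is not settled:** Suppose that a protocol uses both $S$ secret bits and overlapping batches of size $m$, chosen independently of the data, and reads each record at most $r$ times. At accuracy $\alpha_\star$, Theorem 2 with $b=1$ and $Q=m$ gives

$$r^2m(m+S)=\tilde\Omega(\min\{n_0\epsilon^2,d\}).$$

We have no matching algorithm, and Theorem 1 shows that this bound is loose at $S=0$. Corollary 1(ii) also leaves a gap when both $d>n_0\epsilon^2$ and $S>n_0^2\epsilon^2/d$.

Our bounds concern the information-theoretic guarantee (2). Against a computationally bounded server, a client could keep one short key and store an encrypted accumulator in public.

## 5. CONCLUSIONS

We have shown that the quadratic cost of subsampled private training is forced by the absence of a secret between uploads, already for quadratic losses. For well-conditioned problems in the ranges of Corollary 1, noisy mini-batch SGD is optimal up to logarithms among all stateless protocols. In those ranges, the optimal work of a client that reads single records is inversely proportional to its secret memory. The main remaining problem is a tight bound for clients that combine secret memory with overlapping batches.
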